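# A short convergence proof for the proximal alternating iterative hard thresholding method

Claude

*Autonomous unpublished manuscript*

**Keywords:** $l_0$ minimization; hard thresholding; alternating minimization; tight frame; linear convergence

**Abstract.** Yang, Shen and Liu proved that, for an injective blur operator, their proximal alternating iterative hard thresholding method for an $l_0$ tight frame model fixes its support after finitely many steps and converges at the rate $\mathcal O(1/\sqrt k)$. Their argument uses proximal parameters lying between two positive constants. Under these hypotheses, this note proves the theorem, with a linear rate, in two short steps. A further argument removes both the injectivity and the lower bound: for arbitrary positive parameters the support is eventually constant and the iterates converge, and the rate is linear if the parameters are bounded above. An example shows that the rate $\mathcal O(1/\sqrt k)$ can fail for unbounded parameters.

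## 1. Introduction

This note concerns an algorithm for removing blur and noise from a digital image. The image is stored as a vector in $\mathbb R^n$, the blur is a matrix $A\in\mathbb R^{m\times n}$, and the noisy observation is $b\in\mathbb R^m$. Let $D\in\mathbb R^{n\times N}$ be a tight frame, so that $DD^\top=I$, and let $\lambda,\eta>0$. Yang, Shen and Liu [1] estimate the image by minimizing

$$
\Psi(x,y):=\frac12\|Ax-b\|^2+\lambda\|y\|_0+\frac\eta2\|D^\top x-y\|^2, \tag{1.1}
$$

where $\|\cdot\|$ is the Euclidean norm and $\|y\|_0$ counts the nonzero entries of $y$. Their *proximal alternating iterative hard thresholding* (PAIHT) method is

$$
\begin{cases}
x^{k+1}=\operatorname{argmin}_x\ \Psi(x,y^k),\\[2pt]
y^{k+1}\in\operatorname{argmin}_y\ \Psi(x^{k+1},y)+\dfrac{d_k}{2}\|y-y^k\|^2,
\end{cases}
\qquad k=0,1,2,\dots, \tag{1.2}
$$

with parameters $d_k>0$. They start from $y^0=0$, but any $y^0$ is allowed here. The choice $d_k=0$ gives the block coordinate descent (BCD) method. For that method, Zhang, Dong and Lu [2] showed that if $A^\top A\succ0$, then the iterates are bounded and their cluster points are fixed points.

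The main result of [1], its Theorem 3.1, also assumes $A^\top A\succ0$. It asserts that the iterates of (1.2) converge, that the support of $y^k$ is eventually constant, and that the distance to the limit is $\mathcal O(1/\sqrt k)$. The statement asks only that the $d_k$ be positive, but the proof uses

$$
0<d_{\min}\le d_k\le d_{\max}<\infty. \tag{1.3}
$$

For a redundant frame, the lower bound is needed to pass from (3.6) to (3.7) in [1]. The upper bound enters the constant in (3.11) there.

The known elementary proofs of such results first show that the support stops changing and then study the iteration on that support. This plan goes back to Blumensath and Davies [3]. Lu [4], whose argument is adapted in [1], extended it to smooth convex losses. He also bounded the number of support changes by the decrease of the objective, and obtained a geometric rate under strong convexity. Zhang and Zhang [5] observed that it suffices to stop indices from entering the support. Fang, Xu and Yan [6] apply the plan to two-block schemes like (1.2), with a constant positive parameter and a smooth convex data term. They leave open whether the scheme converges in general when the parameter is zero.

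The proof given here under (1.3) keeps this plan and the counting ideas of [4,5]. The simplification is that it never treats (1.2) as a gradient method. Descent is read off from the definition of the scheme, and on a fixed support the scheme is a contraction. The proof therefore needs no matrix factorization, no descent lemma for Lipschitz gradients, and no convergence theorem from convex optimization.

All of these arguments require a proximal term that stays bounded away from zero. To cover the theorem of [1] as it is worded, a second argument, which appears to be new, tracks the signs of $y^k$. It gives convergence and a constant support for every $A$ and all positive $d_k$, and a linear rate if $\sup_k d_k<\infty$. This last condition cannot simply be deleted, even for the rate $\mathcal O(1/\sqrt k)$.

Section 2 solves the two subproblems of (1.2). Section 3.1 contains the short proof, and Section 3.2 removes its extra hypotheses. Section 4 gives two examples, and Section 5 concludes.

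## 2. Some preliminaries

Write $S(y):=\{i:y_i\ne0\}$. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=0$. Matrix norms are spectral norms, so $\|D\|=1$.

The function $\Psi(\cdot,y)$ is quadratic with Hessian $A^\top A+\eta I$. Hence

$$
x^{k+1}=X(y^k),\qquad X(y):=(A^\top A+\eta I)^{-1}(A^\top b+\eta Dy). \tag{2.1}
$$

For the second subproblem, put

$$
\theta_k:=\frac{\eta}{\eta+d_k},\qquad t_k:=\sqrt{\frac{2\lambda}{\eta+d_k}},\qquad u^k:=(1-\theta_k)y^k+\theta_kD^\top x^{k+1}.
$$

After completing the square, its objective is a constant plus

$$
\frac{\eta+d_k}{2}\sum_{i=1}^N\Big((y_i-u_i^k)^2+t_k^2\|y_i\|_0\Big). \tag{2.2}
$$

Each summand is minimized at $u_i^k$ or at $0$. Comparing the two values shows that, for each $i$,

$$
\text{either}\quad y_i^{k+1}=u_i^k\ \text{ and }\ |u_i^k|\ge t_k,\qquad\text{or}\quad y_i^{k+1}=0\ \text{ and }\ |u_i^k|\le t_k. \tag{2.3}
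$$

Formulas (2.1) and (2.3) are the hard thresholding scheme (3.2) of [1]. Unless stated otherwise, a tie $|u_i^k|=t_k$ may be broken either way.

## 3. Convergence analysis

Throughout this section, $E_k:=\Psi(x^{k+1},y^k)\ge0$.

### 3.1. Convergence of the PAIHT method

**Theorem 3.1.** *Assume (1.3), and assume that the smallest eigenvalue $\mu$ of $A^\top A$ is positive. Then there exist $k_0\ge1$ and $(x^*,y^*)$ such that, for all $k\ge k_0$, we have $S(y^k)=S(y^{k_0})$ and*

$$
\|x^{k+1}-x^*\|\le\|y^k-y^*\|\le\gamma^{\,k-k_0}\|y^{k_0}-y^*\|,\qquad \gamma:=1-\frac{\eta}{\eta+d_{\max}}\cdot\frac{\mu}{\eta+\mu}<1.
$$

*In particular, $\|x^k-x^*\|$ and $\|y^k-y^*\|$ are $\mathcal O(1/\sqrt k)$.*

**Proof.** *Step 1: the support.* By the minimality of $y^{k+1}$ and then of $x^{k+2}$,

$$
E_k\ \ge\ \Psi(x^{k+1},y^{k+1})+\frac{d_k}2\|y^{k+1}-y^k\|^2\ \ge\ E_{k+1}+\frac{d_k}2\|y^{k+1}-y^k\|^2.
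$$

If an index enters the support at step $k$, then $\|y^{k+1}-y^k\|\ge t_k$ by (2.3). In that case

$$
E_k-E_{k+1}\ge\frac{\lambda d_k}{\eta+d_k}\ge\frac{\lambda d_{\min}}{\eta+d_{\min}}.
$$

Since $E_k$ is nonincreasing and nonnegative, this happens only finitely often. Afterwards the support can only shrink, so it is constant from some $k_0\ge 1$ on.

*Step 2: the rate.* Let $P$ be the coordinate projection onto $S(y^{k_0})$, and let $T(y):=PD^\top X(y)$. For $k\ge k_0$ we have $Py^k=y^k$ and $y^{k+1}=Pu^k$, that is,

$$
y^{k+1}=(1-\theta_k)y^k+\theta_kT(y^k). \tag{3.1}
$$

By (2.1), both $X$ and $T$ are Lipschitz with constant $q:=\eta/(\eta+\mu)<1$. So $T$ has a fixed point $y^*$, and

$$
\|y^{k+1}-y^*\|\le(1-\theta_k+\theta_kq)\|y^k-y^*\|\le\gamma\|y^k-y^*\|.
$$

Finally, $x^*:=X(y^*)$ satisfies $\|x^{k+1}-x^*\|\le q\|y^k-y^*\|$. $\square$

### 3.2. Convergence for arbitrary positive parameters

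If $d_k\to0$, the cost of a new index found in Step 1 tends to zero. The first step of (1.2) does not make up for this, because it sees only $Dy^k$. The remedy is to follow the signs of $y^k$ and to show that a change of signs lying in $\ker D$ cannot enlarge the support.

The next lemma is suggested by the familiar splitting of hard thresholding into soft thresholding plus a multiple of the sign. The use of finitely many sign vectors afterwards is akin to the finite convergence argument for polyhedral d.c. programs [7].

**Lemma 3.1.** *Let $t>0$ and $u\in\mathbb R$, and let $v$ minimize $\phi(w):=(w-u)^2+t^2\|w\|_0$ over $\mathbb R$. For any $w\in\mathbb R$, the number $\sigma:=\operatorname{sgn}v-\operatorname{sgn}w$ satisfies*

$$
\phi(w)-\phi(v)\ge(v-w-t\sigma)^2, \tag{3.2}
$$

$$
\sigma u\ge t\,(\|v\|_0-\|w\|_0). \tag{3.3}
$$

**Proof.** If $v=0$, then $|u|\le t$. This gives (3.3), and also

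$$
\phi(w)-\phi(0)\ge w^2-2t|w|+t^2\|w\|_0=(w-t\operatorname{sgn}w)^2.
$$

Otherwise we may assume by symmetry that $v=u\ge t$. Then $\sigma\ge1-\|w\|_0\ge0$, which gives (3.3). For $w>0$, (3.2) is an equality. For $w=0$ it reads $u^2-t^2\ge(u-t)^2$, and for $w<0$ it reads $(u-w)^2\ge(u-w-2t)^2$. Both hold because $u\ge t$. $\square$

**Lemma 3.2.** *For every $A$ and every sequence $d_k>0$, the support $S(y^k)$ is eventually constant.*

**Proof.** Put $\Delta^k:=y^{k+1}-y^k$ and $\sigma^k:=\operatorname{sgn}y^{k+1}-\operatorname{sgn}y^k$. Apply (3.2) to each summand of (2.2), with $v=y_i^{k+1}$ and $w=y_i^k$. Together with the $\eta$-strong convexity of $\Psi(\cdot,y^{k+1})$, this gives

$$
2(E_k-E_{k+1})\ \ge\ \big\|\sqrt{\eta+d_k}\,\Delta^k-\sqrt{2\lambda}\,\sigma^k\big\|^2+d_k\|\Delta^k\|^2+\eta\|x^{k+2}-x^{k+1}\|^2. \tag{3.4}
$$

Since $E_k\ge0$, all three terms on the right tend to zero. By (2.1),

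$$
\eta D\Delta^k=(A^\top A+\eta I)(x^{k+2}-x^{k+1})\to0,
$$

and therefore

$$
(\eta+d_k)\|D\Delta^k\|^2\le\eta\|D\Delta^k\|^2+d_k\|\Delta^k\|^2\to0.
$$

Applying $D$ to the vector in the first term of (3.4) now yields $D\sigma^k\to0$. As $\sigma^k$ takes only finitely many values, $D\sigma^k=0$ for all large $k$.

For such $k$ we have $\langle\sigma^k,D^\top x^{k+1}\rangle=0$. Moreover, $\sigma_i^ky_i^k\le0$ for every $i$. Summing (3.3) over the entries gives

$$
t_k\big(\|y^{k+1}\|_0-\|y^k\|_0\big)\ \le\ \langle\sigma^k,u^k\rangle\ =\ (1-\theta_k)\langle\sigma^k,y^k\rangle\ \le\ 0. \tag{3.5}
$$

Thus $\|y^k\|_0$ is eventually nonincreasing, hence eventually constant. From then on, equality holds throughout (3.5).

An index leaving the support has $\sigma_i^ky_i^k=-|y_i^k|<0$. Since $\theta_k<1$, it would make the last inequality strict. So no index leaves, and as the size of the support is constant, no index enters. $\square$

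**Theorem 3.2.** *For every $A$ and every sequence $d_k>0$, the support $S(y^k)$ is eventually constant and $(x^k,y^k)$ converges to a limit $(x^*,y^*)$. If $\sup_kd_k<\infty$, then there exist $C>0$ and $\gamma\in(0,1)$ such that, for all $k\ge1$,*

$$
\|x^k-x^*\|+\|y^k-y^*\|\le C\gamma^k.
$$

**Proof.** By Lemma 3.2, the recursion (3.1) holds for large $k$. The linear least squares problem

$$
\min\big\{\|Ax-b\|^2+\eta\|D^\top x-y\|^2:\ y=Py\big\}
$$

has a solution $(\bar x,\bar y)$. Optimality in each variable gives $\bar x=X(\bar y)$ and $\bar y=PD^\top\bar x$, so $\bar y=T(\bar y)$. Hence $e^k:=y^k-\bar y$ satisfies

$$
e^{k+1}=(1-\theta_k)e^k+\theta_kKe^k,\qquad K:=\eta PD^\top(A^\top A+\eta I)^{-1}DP.
$$

The matrix $K$ is symmetric with eigenvalues in $[0,1]$. In an orthonormal eigenbasis, a coordinate of $e^k$ with eigenvalue $\kappa$ is multiplied at step $k$ by $1-\theta_k(1-\kappa)\in[0,1]$. So every coordinate converges.

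If $\sup_kd_k<\infty$, then $\inf_k\theta_k>0$. Each coordinate is then constant (when $\kappa=1$) or tends to zero geometrically (when $\kappa<1$). The claims for $x^{k+1}=X(y^k)$ follow because $X$ is affine. $\square$

The same proof covers the BCD method once ties are resolved.

**Corollary 3.1.** *Let $A$ be arbitrary and let $d_k=0$ for all $k$. Suppose that $y_i^{k+1}=0$ whenever $|u_i^k|=t_k$. Then $S(y^k)$ is eventually constant, and $(x^k,y^k)$ converges at a linear rate as in Theorem 3.2.*

**Proof.** Positivity of $d_k$ was used only in the last paragraph of the proof of Lemma 3.2. Under the present rule, an entering index has $\sigma_i^ku_i^k=|u_i^k|>t_k$, which would make the first inequality in (3.5) strict. So eventually no index enters, and as the size of the support is constant, no index leaves. The proof of Theorem 3.2 then applies with $\theta_k=1$. $\square$

## 4. Examples

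The first example shows that the rate stated in [1] requires some restriction on the growth of $d_k$.

**Example 4.1.** Let $m=n=N=1$, $A=D=b=\eta=1$, $\lambda=1/25$, $y^0=0$ and $d_k=2k+1$. Then $t_k\le1/5$ and

$$
u^k=y^k+\frac{1-y^k}{4(k+1)}.
$$

By induction, $1/4\le u^k<1$ and $y^{k+1}=u^k$. Hence $1-y^k=\prod_{j=1}^k\big(1-\frac1{4j}\big)$, which tends to zero. Bernoulli's inequality gives

$$
1-y^k\ \ge\ \frac34\prod_{j=2}^k\Big(1-\frac1j\Big)^{1/4}=\frac34\,k^{-1/4},\qquad k\ge1.
$$

So $y^k\to1$, but the error is not $\mathcal O(1/\sqrt k)$.

The second example shows that the rule for ties in Corollary 3.1 cannot be dropped.

**Example 4.2.** Let $m=n=1$, $N=2$, $A=\eta=1$, $D=(1,1)/\sqrt2$, $b=3/\sqrt2$, $\lambda=1/2$ and $d_k=0$. If $y^k$ is $(1,0)^\top$ or $(0,1)^\top$, then $x^{k+1}=\sqrt2$, $u^k=(1,1)^\top$ and $t_k=1$. Started at either of these vectors, $y^k$ may therefore alternate between them forever.

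## 5. Conclusions

Under the hypotheses used in its original proof, the convergence theorem for the PAIHT method follows from two facts: each new nonzero entry lowers the objective by a fixed amount, and the iteration on a fixed support is a contraction. Following the signs of the iterates extends the theorem, with a linear rate, to every blur operator and every bounded sequence of positive parameters. For unbounded parameters the support still stabilizes and the iterates still converge, but the stated rate can fail. The more general scheme of [1, Section 3.2] and the accelerated algorithm of [1] are not treated here.
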